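\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\def\R{\mathbb{R}}
\def\OO{\mathcal{O}}
\def\LL{\mathcal{L}}
\def\p{\mathbf{p}}
\def\f{\mathbf{f}}
\def\Reg{\mathrm{Reg}}
\def\KL{\mathrm{KL}}
\def\eps{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Local Minima over $K$ Domains Cost $\sqrt K$ Trainings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning service shared by $K$ domains has to control its worst loss. For non-convex losses, Qian et al.\ (2019) compute a mixture of models that are nearly stationary for weightings of the domains with regret $\delta$. Their analysis pays about $1/\delta$ times the cost of training one model. We determine how far this overhead can be reduced when the models must be approximate local minima, with gradient at most $\eps$ and curvature at least $-\gamma$. For losses with Lipschitz derivatives up to order $r\ge2$ and the standard tolerance $\gamma=\eps^{(r-1)/r}$, the optimal overhead is $\min\{\sqrt K,1/\delta,1/\gamma\}$ up to logarithmic factors. The lower bound holds for every randomized algorithm, even if each query reveals all derivatives of all losses, and warm-started reweighting attains it. With many domains and small regret, the complexity is therefore $\tilde\Theta(\eps^{-2})$ for every $r$. In contrast, $\OO(\eps^{-(r+1)/r})$ queries suffice either for a robust stationary point or for a local minimum of a single loss. The lower bound on the overhead extends to stochastic second-order oracles.
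\end{abstract}

\section{Introduction}

A model deployed in the cloud may serve many domains, such as handwritten digits and house numbers, and it should work on each of them. \citet{qian} formulate this requirement as the game
\begin{equation}\label{eq:game}
\min_W\max_{\p\in\Delta}\ \LL(\p,W)=\p^\top\f(W),
\end{equation}
where $\f=(f_1,\dots,f_K)$ collects the losses of the domains and $\Delta$ is the simplex. They update $W$ by stochastic gradient descent and $\p$ by multiplicative weights. For non-convex losses their guarantee concerns the mixture of all iterates: the gradients $\nabla_W\LL(\p_t,W_t)$ are small on average, and the weights have small regret.

This costs more than training one model, because every change of $\p$ can undo some of the descent made so far. To reach regret $\delta$, their Lemma~2 pays for a total descent of order $\log(K)/\delta$, where ordinary training pays for a constant. That factor is why their rate is $T^{-1/3}$ and not $T^{-1/2}$. They take it as a sign that non-convex minimax problems are harder than minimization, but give no lower bound.

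Moreover, stationarity is a weak requirement in this game. Let $f_{1,2}(w)=(2+\cos w\pm\sin w)/4$. At $w=0$ with even weights, the gradient and the regret both vanish, and $w=0$ is even a local minimum of $\max_kf_k$. Yet it maximizes the weighted loss, and mixing the models $\pm w$ improves both domains for any small $w\ne0$. By the minimax theorem, an optimal mixture uses only minimizers of a weighted loss. It is thus natural to ask for approximate \emph{local minima}. For a single loss, methods of order two and higher deliver these at no extra cost \citep{nesterov,cartis}.

We show that robustness and local minimality together have a polynomial price, and we determine it. Our lower bound forces the algorithm to train about $K$ different models, each at a $1/\sqrt K$ fraction of the full cost. It shows that the overhead $1/\delta$ is optimal up to logarithms until it reaches $\min\{\sqrt K,1/\gamma\}$, where $\gamma$ is the curvature tolerance. Beyond that point, different reweighting rules stop its growth. Table~\ref{ta:main} summarizes the results.

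\begin{table}[ht]
\centering
\caption{Cost of a mixture of local minima with regret $\delta$, in units of one training. The first three rows combine known reweighting schemes with the solver of Lemma~\ref{lem:train}.}\label{ta:main}
\begin{tabular}{|l|l|}\hline
Method&Overhead\\\hline
Multiplicative weights, cold start \citep{chen}&$\OO(\log(K)/\delta^2)$\\\hline
Cutting planes, cold start \citep{nemirovski}&$\tilde\OO(K)$\\\hline
Multiplicative weights, warm start \citep{qian}&$\OO(\log(K)/\delta)$\\\hline\hline
Any algorithm (Theorem~\ref{thm:lower})&$\tilde\Omega(\min\{\sqrt K,1/\delta,1/\gamma\})$\\\hline
Alg.~\ref{alg:main} (Theorem~\ref{thm:upper})&$\tilde\OO(\min\{\sqrt K,1/\delta,1/\gamma\})$\\\hline
\end{tabular}
\end{table}

\section{Related Work}

\citet{chen} reduce robust optimization to $\OO(\log(K)/\delta^2)$ calls of an approximate minimizer for weighted losses. \citet{klein} bound the number of such calls from below by showing that every good mixture has a large support. \citet{mirrokni} use Hadamard matrices to bound the support in the same way, as we do. These results count calls and do not charge for the work inside them. After a warm start a call may be very cheap, and an algorithm need not be organized into calls at all.

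For one loss, the complexity of finding stationary points or local minima with derivatives of order $r$ is $\Theta(\eps^{-(r+1)/r})$ \citep{nesterov,birgin,cartis,carmon}. With stochastic Hessians it is $\tilde\Theta(\eps^{-3})$ \citep{arjevani20}. We use the chain function and the soft projection of \citet{carmon}, random rotations as in \citet{woodworth}, and the noise model of \citet{arjevani20,arjevani23}. The new part of our construction is a landscape whose local minima each commit to one of many chains, while a query can explore only one chain.

For minimax problems, \citet{wu} prove lower bounds for zero-respecting first-order methods with a general concave adversary. A recent preprint gives an $\Omega(\eps^{-2})$ bound for first-order methods on constrained problems with higher-order smoothness \citep{barrier}. Both concern first-order stationarity, which has no overhead in our oracle model (Proposition~\ref{prop:first}). \citet{luo} find second-order stationary points of the maximum over a strongly concave adversary. As the example above shows, minimizing the maximum locally is a different goal from ours. We know of no earlier lower bound for our problem above the single-domain bound.

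\section{Local Minima over Multiple Domains}

Fix an integer $r\ge2$. Constants, including those in $\OO(\cdot)$ and $\Omega(\cdot)$, depend only on $r$. Unmarked norms are Euclidean or operator norms. Throughout, $K\ge2$ and $\eps,\delta\in(0,1/2)$, and we write
\[
\gamma=\eps^{(r-1)/r},\qquad T_1=\eps^{-(r+1)/r}.
\]
Thus $T_1$ is the cost of one training, and $\gamma=\sqrt\eps$ when $r=2$.

\begin{assumption}\label{as}
Each $f_k:\R^d\to[0,\infty)$ is $C^{r+1}$, with $f_k(0)\le1$ and $\|\nabla^if_k\|\le1$ for $2\le i\le r+1$. The discrepancy between domains is bounded: $|f_k-f_l|\le1$ for all $k,l$. The dimension $d$ is arbitrary.
\end{assumption}

For a pair $(\p,W)$, let $g=\|\nabla_W\LL(\p,W)\|$ and $\kappa=\max\{0,-\lambda_{\min}(\nabla^2_W\LL(\p,W))\}$. A \emph{mixture} $\pi$ is a finitely supported distribution over pairs. Its regret is
\[
\Reg(\pi)=\max_kE_\pi[f_k(W)]-E_\pi[\LL(\p,W)].
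\]

\begin{definition}\label{def}
A mixture is an $(\eps,\delta)$-solution if $E_\pi[g]\le\eps$, $E_\pi[\kappa]\le\gamma$ and $\Reg(\pi)\le\delta$.
\end{definition}

Theorem~1 of \citet{qian} controls the first and third quantities for the uniform mixture of the iterates. An algorithm in our model makes at most $T$ adaptive queries and then outputs any mixture. At a query $W$, the \emph{exact oracle} returns the values and the derivatives up to order $r$ of all $K$ losses. A \emph{stochastic oracle}, for $r=2$, uses fresh randomness to return an unbiased estimate of each $f_k(W)$, $\nabla f_k(W)$ and $\nabla^2f_k(W)$, each with mean squared error at most $1$.

\subsection{Lower Bound}

The hard model is $W=(z,y_1,\dots,y_n)$, where $n=2^\ell$, $\ell\ge1$ and $2n\le K$. The vector $z\in\R^n$ selects among $n$ branches, and $y_j\in\R^{d_0}$ holds the parameters of branch $j$.

\paragraph{The selector}
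Fix a smooth function $\zeta$ on $[0,\infty)$ with $\zeta(t)\ge\max\{t,1/2\}$, and $\zeta(t)=t$ for $t\ge1$. The share of branch $j$ is $x_j=z_j^2/\zeta(\|z\|^2)$. The shares sum to at most $1$, with equality when $\|z\|\ge1$. Write $x(I)=\sum_{j\in I}x_j$. Let $\mathcal I$ be the family of dyadic intervals in $\{1,\dots,n\}$ of lengths $1,2,\dots,n/2$, and put
\[
P(x)=\sum_jx_j^2+\frac1\ell\sum_{I\in\mathcal I}x(I)^2,\qquad \psi(z)=\Big(\sqrt{1+\|z\|^2}-3\Big)^2 .
\]
Fix a smooth gate $\sigma:\R\to[0,1]$ that equals $0$ on $(-\infty,0.6]$ and $1$ on $[0.8,\infty)$, and let $B=100(17+\max|\sigma''|)$. The rows of $V\in\R^{K\times n}$ are the $n-1$ non-constant rows of the $n\times n$ Sylvester--Hadamard matrix, their negatives, and enough zero rows. Every row sums to zero.

\paragraph{The branches}
The chain of \citet{carmon} is $\Gamma(\xi)=\sum_{i=1}^m\phi(\xi_{i-1},\xi_i)$ for $\xi\in\R^m$, with $\xi_0=1$ and
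\[
\phi(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).
\]
Here $\Phi(b)=\sqrt e\int_{-\infty}^be^{-t^2/2}dt$, and $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$ and $\Psi(a)=0$ otherwise. We call the $i$-th summand \emph{link} $i$. We use the following facts from their paper.
\begin{itemize}
\item[(F1)] $\phi$ is smooth, each of its derivatives is bounded, $|\phi|\le12$, and $\|\nabla\Gamma\|\le23\sqrt m$.
\item[(F2)] $\phi(a,b)=0$ whenever $|a|\le1/2$.
\item[(F3)] If $|\xi_m|<1$, then some $i$ has $|\xi_i|<1$ and $|\partial_i\Gamma(\xi)|>1$.
\end{itemize}
Let $R=1000\sqrt m$ and $\rho(y)=y/\sqrt{1+\|y\|^2/R^2}$. Given matrices $U_j\in\R^{d_0\times m}$ with orthonormal columns $u_{j,i}$ and a scale $s$, put $\xi^j=U_j^\top\rho(y_j/s)$.

\paragraph{The losses}
We set $f_k=c_0(G_k+4)$, where
\begin{equation}\label{eq:hard}
G_k(W)=(Vx)_k-B\theta P(x)+A\psi(z)+\alpha\sum_{j=1}^n\Big(\sigma(x_j)\Gamma(\xi^j)+\frac{\|y_j\|^2}{20s^2}\Big)
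\end{equation}
and the positive parameters satisfy
\begin{equation}\label{eq:par}
B\theta\le1,\qquad s\le1,\qquad\alpha\le s^{r+1},\qquad12m\alpha\le\theta .
\end{equation}
Only the first term of Eqn.~\ref{eq:hard} depends on the domain. Spreading the shares evenly would balance all domains, but the concave term $-B\theta P$ makes such points saddles. All proofs are in the appendix.

\begin{lemma}\label{lem:class}
There are constants $A,c_0>0$ such that, under Eqn.~\ref{eq:par}, the losses are smooth and satisfy Assumption~\ref{as}. Moreover, $\omega:=(g+\kappa)/c_0$ is at least $1$ whenever $\|z\|\notin[1,4]$.
\end{lemma}

The next lemma describes the approximate local minima for all weights at once. They cannot have a large weighted loss, they select one branch, and they reach the end of its chain.

\begin{lemma}\label{lem:land}
There is a constant $C_2\ge B$ such that, under Eqn.~\ref{eq:par}, every pair $(\p,W)$ satisfies:
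\begin{itemize}
\item[(i)] $\p^\top Vx\le C_2(\theta+\omega)$;
\item[(ii)] if $\omega\le\theta/\ell$, then $x_j>0.9$ for some $j$;
\item[(iii)] if $x_j>0.9$ and $|\xi^j_m|<1$, then $g\ge c_0\alpha/(2s)$.
\end{itemize}
\end{lemma}

One family of oracles $\mathsf O_\nu$, $\nu\in(0,1]$, covers both of our models. A query is \emph{charged} to $j$ if $x_j>1/2$, which holds for at most one $j$. Each query comes with an independent coin $b\sim\mathrm{Bernoulli}(\nu)$. Uncharged queries are answered exactly. For a query charged to $j$, let $i\in\{0,\dots,m\}$ be the largest index with $|\xi^j_i|>1/4$. If $i<m$, the oracle multiplies link $i+1$ of chain $j$ by $b/\nu$. It returns the values and derivatives of the resulting losses, with $i$ held fixed. This oracle is unbiased, and $\mathsf O_1$ is exact.

\begin{lemma}\label{lem:few}
Let $U_1,\dots,U_n$ be independent and uniformly random. Suppose that $\nu T\le mn/2000$ and $d_0\ge m+10^6(T+1)nmR^2$. Let $\pi$ be the output of an algorithm after $T$ queries to $\mathsf O_\nu$. With probability at least $0.9$, there is a set $S$ of at most $n/100$ branches such that
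\[
\pi\big(|\xi^j_m|\le1/4\text{ for all }j\notin S\big)\ge0.99 .
\]
\end{lemma}

A mixture concentrated on $n/100$ columns of $V$ has an imbalance of order $1/\sqrt n$. We can therefore afford $\theta\asymp1/\sqrt n$, and the chains together have depth $n\theta\asymp\sqrt n$. This gives the main result.

\begin{thm}\label{thm:lower}
Let $M'=\min\{\sqrt K,\,1/\delta,\,1/(\gamma\log(1/\eps))\}$. There is a constant $c>0$ such that the following holds whenever $M'\ge1/c$. Suppose that a randomized algorithm with $T$ queries returns an $(\eps,\delta)$-solution with probability at least $1/2$ on every instance of Assumption~\ref{as}.
\begin{itemize}
\item[(a)] With the exact oracle, $T\ge cM'\eps^{-(r+1)/r}$. This remains true for smooth losses and an oracle that returns derivatives of all orders.
\item[(b)] If $r=2$ and the algorithm succeeds with every stochastic oracle, then $T\ge cM'\eps^{-3}$.
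\end{itemize}
The same bounds hold if the three inequalities of Definition~\ref{def} are instead required in expectation over the run.
\end{thm}

\paragraph{Remark}
The hard instances have dimension polynomial in $1/\eps$. When $M'<1/c$ and $\eps$ is small, the bound $\Omega(M'T_1)$ is that of \citet{carmon}, applied to $K$ identical losses. In the version in expectation, the maximum over domains is inside the expectation, as in \citet{qian}. So the algorithm must produce a balanced mixture, and a single random draw from one does not suffice.

\subsection{Matching Upper Bound}

We use a solver whose cost is proportional to the descent it makes. This is the regularized Taylor method of \citet{nesterov}, \citet{birgin} and \citet{cartis}.

\begin{lemma}\label{lem:train}
Let $F\ge0$ be $C^{r+1}$ with $\|\nabla^{r+1}F\|=\OO(1)$. From any point $W$, one can find $W'$ with $F(W')\le F(W)$, $\|\nabla F(W')\|\le\eps/2$ and $\nabla^2F(W')\succeq-(\gamma/4)I$, using $\OO(1+(F(W)-F(W'))T_1)$ queries.
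\end{lemma}

\begin{algorithm}[ht]
\caption{Warm-started Reweighting}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $\eps$, $\delta$, and one of the rules A, B, C
\STATE Set $W_0=0$
\FOR{$t=1,2,\dots$ until the rule stops}
\STATE Let the rule choose an objective $F_t$
\STATE Obtain $W_t$ by applying Lemma~\ref{lem:train} to $F_t$ from $W_{t-1}$
\STATE Give $v_t=\f(W_t)$ to the rule and record the pair $(\p_t,W_t)$
\ENDFOR
\RETURN a mixture of the recorded pairs with the least regret
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:main} has one rule for each term of $M=\min\{\sqrt K,1/\delta,1/\gamma\}$.

\paragraph{Rule A}
Take $F_t=\LL(\p_t,\cdot)$, with $\p_1$ uniform and $p_{t+1,k}\propto p_{t,k}e^{\delta v_{t,k}}$. Stop after $\lceil2\log(K)/\delta^2\rceil$ rounds. This is the update of \citet{qian}, and its analysis is essentially theirs.

\paragraph{Rule B}
Let $\mu$ be the probability measure on $\Delta$ with density proportional to $\exp(-K\sum_kp_k\log p_k)$. Take $F_t=\LL(\p_t,\cdot)$, where $\p_t$ is the mean of $\mu$ conditioned on
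\[
\Delta_t=\{\p\in\Delta:\ v_i^\top(\p-\p_i)\ge0\text{ for all }i<t\}.
\]
Stop after $\lceil3K\log(K/\delta)\rceil$ rounds, or as soon as all entries of $v_t$ are equal. \citet{bubeck} use centroids of strongly log-concave measures to limit movement when chasing nested convex bodies. Here the same idea limits the descent that has to be repeated.

\paragraph{Rule C}
Let $\tau=\gamma/4$, let $\p_0$ be uniform, and take
\[
F_t(W)=\frac1\tau\log\sum_kp_{t-1,k}\,e^{\tau f_k(W)}.
\]
After the round, define $p_k(\eta)\propto p_{t-1,k}e^{\eta v_{t,k}}$. Let $\eta_t$ be the least $\eta\ge\tau$ with $\|\p(\eta)-\p_{t-1}\|_1\ge\eps/4$, and set $\p_t=\p(\eta_t)$. If there is no such $\eta$, set $\p_t=\lim_{\eta\to\infty}\p(\eta)$ and stop. Also stop once $\sum_{i\le t}\KL(\p_i\|\p_{i-1})\ge\log K$. This is the exponential multiplier method \citep{tseng} with a lengthened dual step and a stopping test.

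\begin{lemma}\label{lem:rules}
Under Assumption~\ref{as}, Alg.~\ref{alg:main} returns an $(\eps,\delta)$-solution with each rule. The number of rounds $N$ and the total descent $D=\sum_{t=1}^N(F_t(W_{t-1})-F_t(W_t))$ satisfy
\begin{align*}
\text{A:}&\quad N=\OO(\log(K)/\delta^2),&&D=\OO(\log(K)/\delta);\\
\text{B:}&\quad N=\OO(K\log(K/\delta)),&&D=\OO(\sqrt K\log(K/\delta));\\
\text{C:}&\quad N=\OO(\log(K)/\eps^2),&&D=\OO(\log(K)/\gamma).
\end{align*}
\end{lemma}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as}, a deterministic algorithm finds an $(\eps,\delta)$-solution with
\[
\OO\Big(\min\{\sqrt K,\,1/\delta,\,1/\gamma\}\,\log(K/\delta)\,\eps^{-(r+1)/r}\Big)
\]
queries to the exact oracle.
\end{thm}

\paragraph{Remark}
Theorems~\ref{thm:lower}(a) and~\ref{thm:upper} agree in $K$, $\delta$ and $\eps$ up to logarithmic factors. We count only queries, and not the work of computing centroids or minimizing Taylor models. The bounds on $D$ for Rules A and B do not depend on the solver, so Rule B can be used with any training procedure, given the loss vectors $v_t$.

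\subsection{Trade Curvature for Efficiency}

The overhead disappears if saddle points are accepted. The following is the standard analysis of higher-order methods for composite functions (see \citealp{nabou}), stated in our terms.

\begin{prop}\label{prop:first}
Under Assumption~\ref{as}, $\OO(T_1)$ exact queries give a single pair with $g\le\eps$ and regret at most $\eps^{(r+1)/r}$.
\end{prop}

Since $T_1/\gamma=\eps^{-2}$ for every $r$, Theorem~\ref{thm:lower}, Rule C and Proposition~\ref{prop:first} give the following separation.

\begin{cor}
Let $\eps$ be small, $K\ge\gamma^{-2}$ and $\eps^{(r+1)/r}\le\delta\le\gamma$. The exact-oracle complexity of finding an $(\eps,\delta)$-solution lies between $\Omega(\eps^{-2}/\log(1/\eps))$ and $\OO(\eps^{-2}\log K)$. Without the condition on $\kappa$, it is $\OO(\eps^{-(r+1)/r})$.
\end{cor}

For second-order methods, escaping saddle points thus raises the exponent from $3/2$ to $2$.

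\section{Conclusion}

Up to logarithmic factors, a robust mixture of local minima over $K$ domains costs $\min\{\sqrt K,1/\delta,1/\gamma\}$ trainings. This gives a precise sense in which the game in Eqn.~\ref{eq:game} is harder than minimization, and it shows how far the overhead in the analysis of \citet{qian} can be reduced for local minima. Our lower bound needs the curvature condition, so it does not show that their rate $T^{-1/3}$ is optimal for stationarity alone. For stochastic oracles we have proved only the lower bound. A matching algorithm remains open, as does the cost of sampling one model from a robust mixture without constructing the mixture.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:class}}
\begin{proof}
View $z\mapsto x$ as a map from $\ell_2$ to $\ell_1$. It is the product of $z\mapsto(z_j^2)_j$, whose $i$-th derivative is $\OO((1+\|z\|)^{2-i})$, and the scalar $1/\zeta(\|z\|^2)$, whose $i$-th derivative is $\OO((1+\|z\|)^{-2-i})$. Hence its derivatives up to order $r+1$ are $\OO(1)$, uniformly in $n$. The linear forms $(Vx)_k$ and $x_j$ have norm at most $1$ on $\ell_1$. Each of the $\ell$ levels of $\mathcal I$ is a partition, so the bilinear form of $P$ has norm at most $2$ on $\ell_1$. Thus $(Vx)_k$, $B\theta P(x)$ and $\sigma(x_j)$ have derivatives $\OO(1)$ in $z$.

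Let $H_j(y)=\Gamma(U_j^\top\rho(y))$. Every coordinate enters at most two links, so (F1) gives $\|\nabla^i\Gamma\|=\OO(1)$ for $2\le i\le r+1$. Also $\|\nabla\rho\|\le1$ and $\|\nabla^i\rho\|=\OO(R^{1-i})$. Since $R\ge\sqrt m$, the chain rule gives
\[
|H_j|\le12m,\qquad\|\nabla H_j\|\le23\sqrt m,\qquad\|\nabla^iH_j\|=\OO(1)\quad(2\le i\le r+1).
\]
By Eqn.~\ref{eq:par}, the function $\alpha H_j(y_j/s)$ is bounded by $\theta$ in absolute value. Its gradient is at most $23\sqrt{\alpha m}\sqrt\alpha/s=\OO(1)$, and its $i$-th derivative is $\OO(\alpha/s^i)=\OO(1)$ for $2\le i\le r+1$.

Near any point at most one gate is non-zero. Therefore $G_k$, without $A\psi$ and the quadratic terms in $y$, has derivatives of orders $1,\dots,r+1$ bounded by a constant $C_1\ge1$. Take $A=C_1$. The omitted terms have derivatives of orders $2,\dots,r+1$ bounded by a constant. Moreover $G_k\ge-1-2B\theta-\theta\ge-4$, $G_k(0)=4A$ and $|G_k-G_l|\le2$. So Assumption~\ref{as} holds for a small constant $c_0$.

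Finally, $\nabla\psi(z)=(2-6/\sqrt{1+\|z\|^2})z$. If $\|z\|\ge4$, then $\|\nabla\psi\|\ge2$, so $g/c_0\ge2A-C_1\ge1$. If $\|z\|\le1$, the curvature of $\psi$ in a direction orthogonal to $z$ is $2-6/\sqrt{1+\|z\|^2}\le-2$, so $\kappa/c_0\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:land}}
\begin{proof}
Let $G=\sum_kp_kG_k$. If $\|z\|\notin[1,4]$, then $\omega\ge1$, so (i) holds and (ii) is vacuous. For these two parts we may thus assume $1\le\|z\|\le4$. Keep $y$ fixed and move along a curve $z(t)$ of constant norm, with $z(0)=z$ and $\|z'(0)\|,\|z''(0)\|\le4$. Then $\psi$ is constant, and at $t=0$ the chain rule gives
\begin{equation}\label{eq:curve}
|G'|\le4\omega,\qquad G''\ge-16\omega .
\end{equation}

(i) The entries of $a=V^\top\p$ sum to zero, so $a_j\le0$ for some $j$. Let $\hat z=z/\|z\|$ and $Q=\mathrm{diag}(a)-(a^\top x)I$, so that $\hat z^\top Q\hat z=0$. Write the $j$-th basis vector as $\lambda_1\hat z+\lambda_2u$, with a unit vector $u\perp z$ and $\lambda_1^2+\lambda_2^2=1$.

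Along $z(t)=\|z\|(\hat z\cos t+u\sin t)$, the first two derivatives of $a^\top x$ at $0$ are $2u^\top Q\hat z$ and $2u^\top Qu$. Those of the other terms of $G$ are $\OO(\theta)$, because $|\alpha\Gamma|\le\theta$. By Eqn.~\ref{eq:curve}, $|u^\top Q\hat z|=\OO(\theta+\omega)$ and $u^\top Qu\ge-\OO(\theta+\omega)$. Hence
\[
-a^\top x\ \ge\ a_j-a^\top x=Q_{jj}=2\lambda_1\lambda_2\,u^\top Q\hat z+\lambda_2^2\,u^\top Qu\ \ge\ -\OO(\theta+\omega).
\]

(ii) Suppose that all $x_j\le0.9$. If some $x_j\ge0.6$, take $I=\{j\}$. Otherwise, start from $\{1,\dots,n\}$ and pass to the heavier half until the share first falls below $0.6$, and call the resulting interval $I$. In both cases $x(I)\in[0.3,0.9]$.

Put $w_i=\mathbf 1\{i\in I\}-x(I)$ and $z_i(t)=z_i\sqrt{1+tw_i}$. Since $\sum_ix_iw_i=0$ and $|w_i|\le1$, this curve has constant norm and Eqn.~\ref{eq:curve} applies. The shares $x_i(t)=x_i(1+tw_i)$ are affine in $t$. So $\p^\top Vx$ has zero second derivative, and every square in $P$ is convex in $t$. The share of $I$ has derivative $x(I)(1-x(I))\ge0.09$, so its square has second derivative at least $0.016$.

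In the first case only gate $j$ can be non-zero near $t=0$, and the term $x_j^2$ of $P$ gives $G''\le-0.016B\theta+\theta\max|\sigma''|$. In the second case all gates vanish near $t=0$, and $G''\le-0.016B\theta/\ell$. Either way $G''\le-17\theta/\ell$, which contradicts Eqn.~\ref{eq:curve} when $\omega\le\theta/\ell$.

(iii) Let $y=y_j/s$. Since $\sigma(x_j)=1$, we have $\nabla_{y_j}G=(\alpha/s)(\nabla H_j(y)+y/10)$. It suffices to show that the last factor has norm at least $1/2$. If $\|y\|\ge R/2$, its norm is at least $50\sqrt m-23\sqrt m$.

Otherwise $\beta=(1+\|y\|^2/R^2)^{-1/2}\ge2/\sqrt5$. We have $\rho=\beta y$, $\|\rho\|\le R/2$ and $\nabla\rho=\beta(I-\rho\rho^\top/R^2)$. For the index $i$ of (F3),
\[
|u_{j,i}^\top\nabla H_j(y)|=\beta\Big|\partial_i\Gamma-\xi^j_i\,\frac{\rho^\top U_j\nabla\Gamma}{R^2}\Big|\ge\beta\Big(1-\frac{23\sqrt m}{2R}\Big)\ge0.88 ,
\]
while $|u_{j,i}^\top y|/10=|\xi^j_i|/(10\beta)\le0.12$.
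\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}
\begin{proof}
Draw a model from $\pi$ and regard it as query $T+1$. Let $m_j(t)$ count the queries before time $t$ that are charged to $j$ and have $b=1$. Call query $t$ \emph{regular} if $|\xi^j_i|\le1/4$ for all $j$ and all $i>m_j(t)$.

Consider an auxiliary oracle that differs from $\mathsf O_\nu$ in two ways on a query charged to $j$. It searches for the index $i$ only among $i\le m_j(t)$, and it deletes all links of chain $j$ after link $i+1$. On a regular query it finds the same $i$ as $\mathsf O_\nu$, and by (F2) the deleted links vanish in a neighborhood of the query. The two answers then agree, for derivatives of every order. With shared randomness, the two runs therefore coincide up to and including their first irregular query.

The gates of uncharged branches vanish near the query. Hence the auxiliary answer at time $t$ depends on the matrices only through the columns $u_{j,i}$ with $i\le m_j(t+1)$. We may generate each column when its counter first reaches it. Condition on the randomness of the algorithm, the coins, and the columns generated before time $t$. These determine query $t$. Each remaining column $u_{j,i}$ is uniform on the unit sphere of a subspace of dimension at least $d_0-m$. As $\|\rho\|\le R$, Chebyshev's inequality gives
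\[
\Pr(|\xi^j_i|>1/4)\le16R^2/(d_0-m).
\]
By a union bound over $t$, $j$ and $i$, all $T+1$ queries are regular except with probability $10^{-4}$. This holds in the auxiliary run and hence in the true run.

Let $S=\{j:m_j(T+1)\ge m\}$. If query $T+1$ is regular, it has $|\xi^j_m|\le1/4$ for all $j\notin S$. By Markov's inequality, the bound on $\pi$ in the lemma fails with probability at most $0.01$. Finally, $E|S|\le\nu T/m\le n/2000$, so $|S|>n/100$ has probability at most $0.05$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Parameters.} Let $n$ be the largest power of two with $\sqrt n\le c_1M'$, where $c_1\le\min\{1/2,c_0\}$ is a small constant. For $c$ small enough we have $n\ge2$. Also $2n\le K$, $\delta\le c_0/\sqrt n$ and $\ell\le3\log(1/\eps)$. Set $\theta=1/(2C_2\sqrt n)$, so $B\theta\le1$. Since $\theta\ge\gamma\log(1/\eps)/(2C_2c_1)$, we can fix $c_1$ so that
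\begin{equation}\label{eq:theta}
\theta\ge2000\,\ell\gamma/c_0 .
\end{equation}
Let $\eps_1=160\eps/c_0$. As $\eps\le\gamma$, we have $12\eps_1\le\theta\le1$. Take $s=\eps_1^{1/r}$ in case (a) and $s=1$ in case (b). In both cases let $\alpha=\eps_1s$ and $m=\lfloor\theta/(12\alpha)\rfloor\ge\theta/(24\alpha)$. Then Eqn.~\ref{eq:par} holds.

In case (a) take $\nu=1$. In case (b), the term $c_0\alpha\sigma(x_j)\phi(\xi^j_i,\xi^j_{i+1})$ that the oracle rescales has value, gradient and Hessian $\OO(\alpha)$. The mean squared errors are thus at most $C_3\alpha^2(1-\nu)/\nu$ for a constant $C_3$. So $\nu=\min\{1,C_3\alpha^2\}$ gives a valid stochastic oracle.

The threshold $mn/(2000\nu)$ is $\Omega(\sqrt n/(\alpha\nu))$. This is $\Omega(M'\eps^{-(r+1)/r})$ in case (a) and $\Omega(M'\eps^{-3})$ in case (b). Suppose that $T$ is at most the threshold, and draw the instance as in Lemma~\ref{lem:few}.

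\emph{Regret.} Let $\bar x=E_\pi[x]$. The terms common to all domains cancel in the regret, so Lemma~\ref{lem:land}(i) gives, for every mixture,
\begin{equation}\label{eq:reg}
\Reg(\pi)/c_0=\max_k(V\bar x)_k-E_\pi[\p^\top Vx]\ \ge\ \max_k(V\bar x)_k-C_2(\theta+E_\pi[\omega]).
\end{equation}
Suppose that the event of Lemma~\ref{lem:few} holds, and that $E_\pi[g]\le20\eps$ and $E_\pi[\kappa]\le20\gamma$. Since $c_0\alpha/(2s)=80\eps$, Markov's inequality and Eqn.~\ref{eq:theta} give
\[
\pi\big(g\ge c_0\alpha/(2s)\big)\le1/4,\qquad\pi(\omega>\theta/\ell)\le1/4 .
\]
By Lemma~\ref{lem:land}(ii) and (iii), a mass of at least $0.49$ has $x_j>0.9$ for some $j\in S$. Hence $\bar x(S)\ge0.44$ and $n\|\bar x\|^2\ge n\,\bar x(S)^2/|S|\ge19$. The squared inner products of $\bar x$ with the Hadamard rows sum to $n\|\bar x\|^2$, and the constant row contributes at most $1$. Every other row occurs in $V$ with both signs, so
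\begin{equation}\label{eq:imb}
\max_k(V\bar x)_k\ge\sqrt{18/n}\ge4/\sqrt n .
\end{equation}

If $\pi$ were an $(\eps,\delta)$-solution on this event, we would have $E_\pi[\omega]\le2\gamma/c_0\le\theta$. Eqns.~\ref{eq:reg} and~\ref{eq:imb} would then give $\Reg(\pi)\ge3c_0/\sqrt n>\delta$, a contradiction. So the success probability is at most $0.1$ on the random instance, and therefore on some fixed instance.

Now suppose that the bounds on $g$ and $\kappa$ hold in expectation on every instance. By Markov's inequality, Eqn.~\ref{eq:imb} holds with probability at least $0.8$. Its left side is never negative. Taking expectations in Eqn.~\ref{eq:reg} gives $E[\Reg(\pi)]\ge c_0(3.2-1)/\sqrt n>\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:train}}
\begin{proof}
Let $C\ge1$ bound $\|\nabla^{r+1}F\|$, and let $\tilde F(h)$ be the Taylor polynomial of $F$ of degree $r$ at the current point $W$. Move to $W+h$, where $h$ minimizes $\tilde F(h)+2C\|h\|^{r+1}$. Comparison with $h=0$ gives $F(W+h)\le F(W)-C\|h\|^{r+1}$. The first- and second-order optimality conditions for $h$, together with Taylor's theorem, give
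\[
\|\nabla F(W+h)\|=\OO(\|h\|^r),\qquad\nabla^2F(W+h)\succeq-\OO(\|h\|^{r-1})I .
\]
Return $W+h$ as soon as $\|h\|\le c'\eps^{1/r}$, for a small constant $c'$. Every earlier step lowers $F$ by $\Omega(1/T_1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rules}}
\begin{proof}
For all rules $F_t\ge0$ and $F_1(0)\le1$, so
\begin{equation}\label{eq:descent}
D\le1+\sum_{t<N}\big(F_{t+1}(W_t)-F_t(W_t)\big).
\end{equation}
The entries of each $v_t$ lie in an interval of length $1$. For Rules A and B, Lemma~\ref{lem:train} gives $g\le\eps$ and $\kappa\le\gamma$ at every recorded pair, and the summand in Eqn.~\ref{eq:descent} is $v_t^\top(\p_{t+1}-\p_t)$.

\medskip\noindent\emph{Rule A.} The uniform mixture has regret at most $\log(K)/(\delta N)+\delta/8\le\delta$ \citep[Theorem~2.2]{cesa}. Under exponential tilting, the derivative of the mean of $v_t$ is its variance, which is at most $1/4$. So each summand is at most $\delta/4$, and $D\le1+N\delta/4$.

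\medskip\noindent\emph{Rule B.} We use two facts about a density proportional to $e^{-\varphi}$ on a convex body, where $\nabla^2\varphi\succ0$ in the interior. First, every half-space containing the mean has probability at least $1/e$ \citep[Lemma~5.12]{lovasz}. Second, the variance of a linear function $v^\top\p$ is at most $E[v^\top(\nabla^2\varphi)^{-1}v]$ \citep{brascamp}. We apply both in the affine hull of $\Delta$, to $\mu$ conditioned on $\Delta_t$.

If the entries of $v_t$ are equal, the pair $(\p_t,W_t)$ has zero regret and the rule stops. Otherwise let $X=v_t^\top(\p-\p_t)$, which has mean zero and no atom. For a direction $u$ with $\sum_ku_k=0$,
\[
u^\top\nabla^2\varphi\,u=K\sum_ku_k^2/p_k\ \ge\ K\|u\|_1^2\ \ge\ 4K(v_t^\top u)^2 .
\]
Hence $E[X^2]\le1/(4K)$, and
\[
v_t^\top(\p_{t+1}-\p_t)=E[X\mid X\ge0]\le\frac e2E|X|\le\frac1{\sqrt K}.
\]
Thus $D\le1+N/\sqrt K$.

If the rule does not stop early, the first fact also gives $\mu(\Delta_{N+1})\le(1-1/e)^N<(\delta/K)^K$. Suppose that some $\p\in\Delta$ has $v_t^\top(\p-\p_t)>\delta$ for all $t\le N$. Then $(1-\delta)\p+\delta\Delta\subseteq\Delta_{N+1}$. The unnormalized density lies in $[1,K^K]$, so this set has measure at least $\delta^{K-1}K^{-K}$, a contradiction. Therefore $\max_\p\min_tv_t^\top(\p-\p_t)\le\delta$. By the minimax theorem, some mixture of the recorded pairs has regret at most $\delta$.

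\medskip\noindent\emph{Rule C.} Along any line of unit speed, $f_k-f_l$ is bounded by $1$ and its second derivative by $2$. Taylor expansion at $\pm1$ gives $\|\nabla f_k-\nabla f_l\|\le2$. A directional derivative of $F_t-f_1$ of order $r+1$ is a sum of $\OO(1)$ terms. Each is $\tau^{i-1}$, for some $i\ge1$, times a joint cumulant of $i$ directional derivatives of $f_k-f_1$, with $k$ drawn from the tilted weights. So $\|\nabla^{r+1}F_t\|=\OO(1)$ and Lemma~\ref{lem:train} applies.

At $W_t$ we have
\[
\nabla F_t=\nabla_W\LL(\p(\tau),W_t),\qquad\nabla^2F_t=\nabla^2_W\LL(\p(\tau),W_t)+\tau\,\mathrm{Cov}_{k\sim\p(\tau)}(\nabla f_k),
\]
and the covariance is at most $I$. Hence $(\p(\tau),W_t)$ has $g\le\eps/2$ and $\kappa\le\gamma/2$. Either $\p_t=\p(\tau)$, or both are within $\eps/4$ of $\p_{t-1}$ in $\ell_1$. So $\|\p_t-\p(\tau)\|_1\le\eps/2$. Replacing $\p(\tau)$ by $\p_t$ changes the gradient and the Hessian by at most $\eps/2$ each. Every recorded pair therefore has $g\le\eps$ and $\kappa\le\gamma$.

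If the rule stops with the limiting weights, these are supported on the largest entries of $v_t$, and the last pair has zero regret. In all other rounds write $d_t=\KL(\p_t\|\p_{t-1})$. For every $\p\in\Delta$,
\[
\eta_tv_t^\top(\p-\p_t)=\KL(\p\|\p_{t-1})-\KL(\p\|\p_t)-d_t .
\]
The sum over $t$ is at most $\log K-\sum_td_t$. So when the stopping test is met, the mixture with weights proportional to $\eta_t$ has regret at most zero. In either case $\sum_{t<N}d_t<\log K$. Pinsker's inequality gives $d_t\ge\eps^2/32$, so $N\le1+32\log(K)/\eps^2$.

It remains to bound $D$. Fix $t<N$, write $\eta=\eta_t\ge\tau$, and let $\Lambda(u)=\log\sum_kp_{t-1,k}e^{uv_{t,k}}$. Then $d_t=\int_0^\eta u\Lambda''(u)\,du$ and
\[
\tau\big(F_{t+1}(W_t)-F_t(W_t)\big)=\Lambda(\eta+\tau)-\Lambda(\eta)-\Lambda(\tau)=\int_0^{\eta+\tau}\min\{u,\tau,\eta+\tau-u\}\,\Lambda''(u)\,du .
\]
The integral over $[0,\eta]$ is at most $d_t$. For $u\in[\eta,\eta+\tau]$, put $u'=2\eta-u\in[0,\eta]$, so that $\eta+\tau-u\le u'$. Since $v_t$ has range at most $1$, we have $|\Lambda'''|\le\Lambda''$ and hence $\Lambda''(u)\le e^{2\tau}\Lambda''(u')\le2\Lambda''(u')$. So the remaining integral is at most $2d_t$. Eqn.~\ref{eq:descent} now gives $D\le1+3\log(K)/\tau$.
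\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
One query determines the derivatives of $F_t$ up to order $r$. By Lemma~\ref{lem:train}, Alg.~\ref{alg:main} makes $\OO(N+DT_1)$ queries. Use Rule A, B or C according to whether $M$ equals $1/\delta$, $\sqrt K$ or $1/\gamma$. Then $D=\OO(M\log(K/\delta))$. For Rules A and B, $N=\OO(M^2\log(K/\delta))$ and $M\le1/\gamma\le T_1$. For Rule C, $N=\OO(\eps^{-2}\log K)=\OO(MT_1\log K)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:first}}
\begin{proof}
Start at $0$. Let $\tilde f_k$ be the Taylor polynomial of $f_k$ of degree $r$ at the current point $W$, and let $h$ minimize $\max_k\tilde f_k(h)+2\|h\|^{r+1}$. Moving to $W+h$ lowers $\max_kf_k$ by at least $\|h\|^{r+1}$. The optimality condition gives $\p\in\Delta$, supported on the indices that maximize $\tilde f_k(h)$, with $\|\sum_kp_k\nabla\tilde f_k(h)\|=\OO(\|h\|^r)$. By Taylor's theorem, the pair $(\p,W+h)$ has $g=\OO(\|h\|^r)$ and regret $\OO(\|h\|^{r+1})$. Return it once $\|h\|\le c'\eps^{1/r}$ for a small constant $c'$, which happens within $\OO(T_1)$ steps.
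\end{proof}

\end{document}
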